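# Superfluous Dimensions in Spectral Learning of Observable Operator Models — a Sharp Threshold for Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral learning algorithms require a target dimension. If it exceeds the rank of the process, the learning equations invert a matrix that is singular in the limit, and the standard guarantees no longer apply. We ask how many superfluous dimensions these equations can afford.

We answer this for the row and column weighted spectral method, trained on one sequence from a positive, non-degenerate hidden Markov model, with indicative words that are longer than the characteristic words by a sufficiently large constant factor. Every target dimension from the true rank up to the number of characteristic words attains the parametric rate, without regularization. The estimate agrees to first order with the one obtained at the true rank if and only if the target dimension is a vanishing fraction of that number. In particular, the dimension may grow like a power of the sample size at no first-order cost. For independent symbols we also obtain the exact overfitting curve for pair probabilities, which is a straight line.

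**Keywords:** observable operator models, hidden Markov models, spectral learning algorithms, overfitting, random matrices

## 1. Introduction

Observable operator models (OOMs) (Jaeger, 2000) describe a stochastic process by one linear operator per symbol, and they include hidden Markov models (HMMs). Thon and Jaeger (2015) showed that many algorithms for learning OOMs, multiplicity automata and predictive state representations solve the same *learning equations*. An estimated block $\hat F^{I,J}$ of the system matrix is compressed by a characterizer $C$ and an indicator $Q$, and the model is read off after inverting $C\hat F^{I,J}Q$. The size of this matrix is the target dimension.

The rank of the process is rarely known. Referring to experiments by Zhao et al. (2009), Thon and Jaeger (2015, Section 4.3.2) observe that spectral procedures seem to tolerate a high target dimension, and that this is not understood. We turn their observation into a quantitative question:

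> How large may the target dimension be before the estimate differs, to first order, from the one obtained with knowledge of the rank?

One might expect that no excess is affordable, since every superfluous dimension requires a division by sampling noise. This can indeed happen when $C$ and $Q$ are fixed in advance (Remark 5). The singular value decomposition (SVD), however, selects the directions in which the noise is *largest*. We show that this keeps the divisions harmless. We also show that a small fraction of such directions is nearly orthogonal to everything that matters for a given word.

In Section 2 we define the estimator, state the results and discuss earlier work. In Section 3 we derive a formula for the error caused by the superfluous dimensions. In Section 4 we determine where the SVD places these dimensions, and in Section 5 we combine the two. Three technical proofs are given in the appendix.

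### 1.1 Notation

Let $\Sigma$ be an alphabet of $m\ge2$ symbols. A $d$-dimensional sequential system $\mathcal M=(\sigma,\{\tau_z\},\omega)$ defines $f(x)=\sigma\tau_x\omega$, where $\tau_x=\tau_{x_t}\cdots\tau_{x_1}$ for a word $x=x_1\cdots x_t$. Put $\tau_\Sigma=\sum_z\tau_z$.

**Definition 1** *We call $\mathcal M$* regular *if it is minimal, $\sigma=(1,\dots,1)$, $\sigma\tau_\Sigma=\sigma$, $\tau_\Sigma\omega=\omega$, $\sigma\omega=1$, and every $\tau_z$ is invertible with strictly positive entries.*

This covers every stationary $d$-state HMM of rank $d$ with positive emission probabilities and a positive, invertible transition matrix. We fix a regular $\mathcal M$ and the two-sided stationary chain with $\Pr(X_t=z,S_{t+1}=j\mid S_t=i)=(\tau_z)_{ji}$. The *past* is $(X_t)_{t<0}$, the *future* is $(X_t)_{t\ge0}$, and $\theta$ is the time shift.

For words $u,v$ put
$$a(u)=\tau_u\omega/f(u),\qquad b(v)=(\sigma\tau_v)^\top/f(v).$$
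Let $a_K$ and $b_L$ denote these vectors for the last $K$ symbols of the past and the first $L$ symbols of the future. Their entries lie between two positive constants.

We call a family of functions *local* if it is uniformly bounded and if changing the symbols at distance more than $j$ from time $0$ changes the values by $O(\rho^j)$. Positive matrices contract Hilbert's projective metric (Birkhoff, 1957). Hence, for some $\rho<1$, the $a_K$ and $b_L$ are local and converge uniformly to local functions $a$ and $b$, of which they are conditional expectations. Given the past, the future has density $a\cdot b$ with respect to its stationary law, and $\omega\cdot b=1$. By minimality, $E[a_Ka_K^\top]$ and $E[b_Lb_L^\top]$ are uniformly positive definite for $K,L\ge d$.

Let $\mathcal L$ be the space of square integrable functions of the future, and $\mathcal L_L$ the subspace of functions of its first $L$ symbols. Let $\mathcal S$ and $\mathcal S_L$ be spanned by the entries of $b$ and $b_L$, respectively. Since $E[h\mid S_0=i]=E[b_ih]$, the space
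$$\mathcal N=\mathcal S^\perp=\{h\in\mathcal L: E[h\mid S_0]=0\}$$
consists of functions that cannot be predicted from the past. Put $\mathcal N_L=\mathcal N\cap\mathcal L_L$, which is the orthogonal complement of $\mathcal S_L$ in $\mathcal L_L$. The projection $\pi_L$ onto $\mathcal S_L$ along $\mathcal N$ converges in norm to the orthogonal projection $\pi$ onto $\mathcal S$.

Finally, let $Z_zh=1\{X_0=z\}\,h\circ\theta$. Then
$$E[b\,Z_zh]=\tau_z^\top E[bh],\tag{1}$$
so $Z_z$ maps $\mathcal N$ into itself.

## 2. The Learning Equations at an Arbitrary Target Dimension

### 2.1 The Estimator

We observe $X_1\cdots X_N$. Let $\hat f(x)$ be the relative frequency of $x$ in this sequence, read cyclically, and let $\hat E$ be the corresponding expectation. We use all $v\in\Sigma^L$ as characteristic words and all $u\in\Sigma^K$ as indicative words. Their numbers are
$$n=m^L,\qquad n'=m^K.$$
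The following is Algorithm 6 of Thon and Jaeger (2015), with empirical versions of the weights in their Proposition 42.

**Algorithm 1:** Weighted spectral learning with target dimension $r$

1. Set $\hat F^{I,J}=[\hat f(uv)]_{v,u}$, $\hat F_z^{I,J}=[\hat f(uzv)]_{v,u}$, $D_I=\operatorname{diag}(\hat f(v))^{-1/2}$ and $D_J=\operatorname{diag}(\hat f(u))^{-1/2}$.
2. Compute the $r$-truncated SVD $U_rS_rV_r^\top$ of $D_I\hat F^{I,J}D_J$. Set $C=U_r^\top D_I$ and $Q=D_JV_rS_r^{-1}$.
3. Return $\hat\sigma=[\hat f(u)]_u^\top Q$, $\hat\tau_z=C\hat F_z^{I,J}Q$ and $\hat\omega=C[\hat f(v)]_v$.

We write $f_r$ for the function of the returned model. It has a coordinate-free description. Define $\hat F:\mathcal L_{L+1}\to\mathbb R^{n'}$ by
$$(\hat Fh)_u=\hat E[1_uh]\big/\hat f(u)^{1/2},$$
where $1_u$ indicates that the past ends in $u$. Let $\mathcal E_r$ be spanned by the $r$ leading right singular vectors of $\hat F$ on $\mathcal L_L$, for the inner product $\hat E[hh']$. Let $\Pi_rh$ be the $e\in\mathcal E_r$ that minimizes $\|\hat F(h-e)\|$.

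**Lemma 2** *We have $f_r(x_1\cdots x_t)=\hat E[\Pi_rZ_{x_1}\cdots\Pi_rZ_{x_t}\Pi_r1]$.*

**Proof** The rows $c_i$ of $C$ form a basis of $\mathcal E_r$, and $Q=D_J(C\hat F^{I,J}D_J)^\dagger$. Therefore $\hat\sigma$ and the $i$-th row of $\hat\tau_z$ are the coordinates of $\Pi_r1$ and $\Pi_rZ_zc_i$ in this basis, while $\hat\omega_i=\hat E[c_i]$. ■

### 2.2 The Threshold

**Theorem 3** *For every regular $\mathcal M$ there is a constant $c_0$ with the following property. Let $L,K,r$ be functions of $N$ such that*
$$L\to\infty,\qquad K\ge c_0L,\qquad \log N\ge c_0K,\qquad d\le r\le n.$$

*(i) For every word $x$, the error $\sqrt N(f_r(x)-f(x))$ is bounded in probability. For $r=d$ it converges in law to a centered normal variable.*

*(ii) The difference $\sqrt N(f_r(x)-f_d(x))$ tends to zero in probability for every word $x$ if and only if $r/n\to0$.*

Part (i) includes $r=n$, where nothing is truncated. Since $L$ may be proportional to $\log N$, part (ii) allows $r=N^c$ for some $c>0$. In the simplest case we can also compute the cost beyond the threshold.

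**Proposition 4** *In Theorem 3, let $d=1$ and $r/n\to\kappa\in[0,1]$. For a word $x$ of length two, $\sqrt N(f_r(x)-f(x))$ is asymptotically centered normal with variance*
$$(1-\kappa)V_1+\kappa V_{\rm emp},$$
*where $V_1$ and $V_{\rm emp}>V_1$ are the asymptotic variances of $f_1(x)$ and of the raw frequency $\hat f(x)$.*

**Remark 5** It matters that $C$ and $Q$ adapt to the noise. Take fair independent symbols $\pm1$ and fix $2\le L<K$. Let the two rows of $C$, and the two columns of $Q$, be the constant $1$ and the product of all symbols of the word. Write $e_j$ for the empirical mean of a product of $j$ consecutive symbols. The learning equations then estimate $E[X_1X_2]=0$ by
$$e_1^2+\frac{(e_{K+1}-e_1e_K)(e_{L+1}-e_1e_L)}{e_{K+L}-e_Ke_L}.$$
Multiplied by $\sqrt N$, this converges in law to $\eta_1\eta_2/\eta_3$ with independent standard normal $\eta_i$. So one superfluous dimension produces a limit law without a mean, however large $L$ and $K$ are.

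### 2.3 Historical Remarks

The sample bounds of Hsu et al. (2012) and Siddiqi et al. (2010), the consistency theorem of Andersson and Rydén (2009) and the central limit theorem of Ma and Rodu (2023) take the rank as known. Kulesza et al. (2014, 2015) study target dimensions that are too small. Song et al. (2010) and Hefny et al. (2015) stabilize the inversion by a ridge term. We know of no earlier guarantee for the unregularized equations above the rank.

The closest result in spirit is due to Moon and Weidner (2015). They give conditions under which a fixed number of surplus factors does not change the limit law of a panel regression coefficient. Here the surplus may grow, it enters the dynamics of the model, and we find the exact point at which it starts to matter.

Taking $n'\gg n$ resembles the many-instrument asymptotics of Bekker (1994), and ratios as in Remark 5 are familiar from unidentified regressions (Phillips, 1989). The approximation of a Wishart matrix by a Gaussian one (Bubeck et al., 2016) and the quadratic vector equation (Ajanki et al., 2019) are also known ideas. We derive the versions that we need, because overlapping word counts are correlated.

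## 3. The Error Caused by Superfluous Dimensions

From now on we work under the hypotheses of Theorem 3, with $c_0$ large. Bounds on random quantities are meant to hold with probability tending to one. The symbol $\delta$ stands for any bound of the form $e^{O(K)}N^{-c}$ with $c>0$. The exponents here, and in bounds $n^{O(1)}$, depend only on $\mathcal M$. We may therefore assume that $\delta$, $n^{O(1)}/\sqrt{n'}$ and $n^{O(1)}\rho^K$ are all at most $n^{-20}$.

### 3.1 The Noise Matrix

**Lemma 6** *On a suitable probability space there is a centered Gaussian linear functional $\xi$ on the functions $\varphi$ of $K+L+1$ consecutive symbols, with $\operatorname{Var}\xi(\varphi)=\sum_{s\in\mathbb Z}\operatorname{Cov}(\varphi,\varphi\circ\theta^s)$, such that*
$$|\sqrt N(\hat E\varphi-E\varphi)-\xi(\varphi)|\le\delta\|\varphi\|_\infty\quad\text{for all }\varphi.$$

The proof is given in the appendix. On $\mathcal N_{L+1}$ the map $\hat F$ is pure noise, and $\sqrt N\hat F=G+O(\delta)$, where
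$$(Gh)_u=\xi(1_uh)/f(u)^{1/2}.$$
We need both the leading term of $G^*G$ and its fluctuation, since the leading term can have multiple eigenvalues. Put
$$\bar a=\frac1{n'}\sum_{u\in\Sigma^K}a(u),\qquad \Gamma(h,h')=E[(\bar a\cdot b)hh'].$$
The form $\Gamma$ is uniformly equivalent to the inner product of $\mathcal L$. We identify forms on a subspace with symmetric operators on it.

To describe the fluctuation, let $U$ be an infinite past with independent uniform symbols. Given $U$, let $V$ be a future with density $a(U)\cdot b$. For $0\le s\le L$ write $U=U'w$ with $|w|=s$, and define operators $R_s=R_s(U)$ on $\mathcal L_L$ by
$$\langle h,R_sh'\rangle=\Pr(w\mid U')^{1/2}\,E[h(wV)h'(V)\mid U],\qquad R_{-s}=R_s^*.$$
Here $\Pr(w\mid U')=\sigma\tau_wa(U')$.

**Lemma 7** *(i) The covariance operator of the random matrix $G$ has norm $O(L)$. On $\mathcal N_{L+1}$ we have $G^*G=n'(\Gamma+O(n^{-10}))$.*

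*(ii) There is a centered Gaussian symmetric operator $W$ on $\mathcal L_L$ such that, for symmetric $B$,*
$$\operatorname{Var}\operatorname{tr}(BW)=2\sum_{|s|\le L}E_U\operatorname{tr}(BR_sBR_s^*).\tag{2}$$
*This variance lies between two positive constant multiples of $\|B\|_F^2$. We can couple $W$ with $G$ so that, on $\mathcal N_L$,*
$$G^*G=n'\Gamma+\sqrt{n'}\,(W+O(n^{-10})).$$

*(iii) The eigenvalues of $n'\Gamma+\sqrt{n'}W$ on $\mathcal N_L$ are at least $\sqrt{n'}\,n^{-3}$ apart.*

The proof is given in the appendix. Put $k=r-d$. We let $P$ be the orthogonal projection in $\mathcal L$ onto the $k$ leading eigenvectors of the operator in (iii).

### 3.2 A First-Order Expansion

For a word $w$ and a symbol $z$, define functions of the past by
$$q_w=a_K^\top E[a_Ka_K^\top]^{-1}\tau_w\omega,\qquad y_{wz}=1\{X_{-1}=z\}\,q_w\circ\theta^{-1}-q_{wz}.$$
For all $h\in\mathcal L$ we have $E[q_wh]=(\tau_w\omega)\cdot E[bh]$, and hence $E[y_{wz}h]=0$ by (1). For words $v$, let $1^v$ indicate that the future begins with $v$, and put
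$$\nu_{zv}=(1-\pi_L)Z_z\pi_L1^v\in\mathcal N_{L+1}.$$
The functions $q_w,y_w,\nu_v$ are local and converge uniformly to limits $q_w^\infty,y_w^\infty,\nu_v^\infty$.

The error will be a sum of terms $\xi(yh)$. The next lemma bounds their variance independently of $L$ and shows that it does not vanish.

**Lemma 8** *Let $y$ be a local function of the past that is orthogonal to $\mathcal L$. For $h\in\mathcal N$ put*
$$V_y(h)=\sum_{s\in\mathbb Z}E[\,yh\cdot(yh)\circ\theta^s].$$
*The $s$-th term is $O(\rho^{|s|})\|h\|^2$. If $y\ne0$ and $h\ne0$, then $V_y(h)>0$.*

**Proof** For $s>0$, replace $y\circ\theta^s$ by a function of $X_0,\dots,X_{s-1}$. This changes the term by $O(\rho^s)\|h\|^2$. The new term vanishes, because $E[y\mid\text{future}]=0$. This proves the first claim.

Note also that $E[y\mid S_0]=0$. Indeed, $0=E[yh']=E[ya]\cdot E[bh']$ for all $h'\in\mathcal L$, and $E[bh']$ ranges over $\mathbb R^d$.

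Suppose that $V_y(h)=0$. Define formal series in noncommuting symbols by
$$Y_i(w)=E[y(\text{past}\cdot w)\mid S_0=i],\qquad H_j(w)=E[h(w\cdot\text{future})\mid S_0=j].$$
For a word $w$ of length $t\ge1$, the event $\Omega=\{S_0=i,\ X_0\cdots X_{t-1}=w,\ S_t=j\}$ has positive probability. By the Markov property, $(yh)\circ\theta^s$ is uncorrelated with $1_\Omega$ unless $0\le s\le t$. Summing the remaining terms gives
$$\sum_s\operatorname{Cov}((yh)\circ\theta^s,1_\Omega)=\Pr(\Omega)\sum_{w=w'w''}Y_i(w')H_j(w'').$$
Sums of $T$ consecutive shifts of $yh$ have variance $o(T)$, and those of $1_\Omega$ have variance $O(T)$. By the Cauchy–Schwarz inequality the left side is therefore zero. Since $Y_i$ also vanishes on the empty word, $Y_iH_j=0$ for all $i,j$.

If $y\ne0$, then $Y_i\ne0$ by continuity of $y$. The ring of formal series has no zero divisors, so all $H_j$ vanish. Then $E[h1^w]=\sum_j(\tau_w\omega)_jH_j(w)=0$ for every $w$, and thus $h=0$. ■

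Let $\mathcal Y$ be the Gaussian space spanned by all $\xi(y_wh)$ with $h\in\mathcal N_L$. Since $y_{wz}$ is linear in $\tau_w\omega$, its dimension is at most $mdn$.

**Proposition 9** *There is a random operator $\Lambda:\mathcal N_{L+1}\to\mathcal N_L$ that is independent of $\mathcal Y$, is surely bounded by a constant, and satisfies $\Lambda=P+O(n^{-7})$ on $\mathcal N_L$, such that the following holds. Put*
$$\Pi=\pi_L+\Lambda(1-\pi_L),\qquad \psi_{v_1\cdots v_j}=\Lambda(1-\pi_L)Z_{v_1}\Pi Z_{v_2}\cdots\Pi Z_{v_j}1.$$
*Then, for every word $x$,*
$$\sqrt N(f_r(x)-f_d(x))=\sum_{x=wv,\ |w|,|v|\ge1}\xi(y_w\psi_v)+o_P(1),\tag{3}$$
$$\sqrt N(f_d(x)-f(x))=\xi(\pi_L1^x)+\sum_{x=wv,\ |v|\ge1}\xi(q_w\nu_v)+o_P(1).\tag{4}$$

**Proof** We repeatedly use that a leading eigenspace moves by at most a constant times the size of a perturbation divided by the spectral gap (Davis and Kahan, 1970).

*The first $d$ dimensions.* The population version of $\hat F$ is $(Fh)_u=f(u)^{1/2}a(u)\cdot E[bh]$. It vanishes on $\mathcal N$ and is uniformly well conditioned on $\mathcal S_L$. Both $\hat F$ and the empirical inner product are within $\delta$ of their population versions. Hence $\mathcal E_d$ is within $\delta$ of $\mathcal S_L$. Likewise, $\Pi_d$ and the projection $\hat\pi$ onto $\mathcal E_d$ along $\mathcal N$ are within $\delta$ of $\pi_L$. The constant $1$ is a singular vector of $\hat F$ with singular value one, so it lies in $\mathcal E_d$.

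Let $\bar G$ be $G$ followed by the orthogonal projection away from the range of $F$. Since $(1-\Pi_d)\hat\pi=0$, and $1-\hat\pi$ maps $\mathcal L_{L+1}$ into $\mathcal N_{L+1}$, we obtain
$$\sqrt N\hat F(1-\Pi_d)=\bar G(1-\pi_L)+O(\delta).\tag{5}$$

*Removing the dependence on $\mathcal Y$.* Put $G_1=E[G\mid\mathcal Y]$ and $G_0=G-G_1$, so that $G_0$ is independent of $\mathcal Y$. The covariance of $G_1$ has rank at most $mdn$ and norm $O(L)$. Thus $\|G_1\|_F=n^{O(1)}$. Given $G_1$, each $\langle G_0h,G_1h'\rangle$ is centered with variance $O(L)\|h\|^2\|G_1h'\|^2$. It follows that $G_0^*G_0=G^*G+n^{O(1)}$. Since the range of $F$ is a fixed $d$-dimensional space, we also have $\bar G^*\bar G=G^*G+n^{O(1)}$.

Let $\mathcal E^0$ be spanned by the $k$ leading eigenvectors of $G_0^*G_0$ on $\mathcal N_L$. Let $\Lambda$ be the $\Gamma$-orthogonal projection of $\mathcal N_{L+1}$ onto $\mathcal E^0$. It is bounded and independent of $\mathcal Y$. By Lemma 7, $\mathcal E^0$ is within $O(n^{-7})$ of the range of $P$, and $\Lambda$ is within $O(n^{-10})$ of the $G_0^*G_0$-orthogonal projection onto $\mathcal E^0$. On $\mathcal N_L$ the latter is the ordinary orthogonal projection. So $\Lambda=P+O(n^{-7})$ there.

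*The superfluous dimensions.* Let $\mathcal E'$ be spanned by singular vectors $d+1,\dots,r$. The singular vectors beyond the $d$-th span $(1-\Pi_d)\mathcal N_L$, so (5) and Lemma 7 place $\mathcal E'$ within $O(n^{-7})$ of $\mathcal E^0$. Since $\hat F\mathcal E'\perp\hat F\mathcal E_d$, the vector $(\Pi_r-\Pi_d)h$ minimizes $\|\hat F(1-\Pi_d)(h-e)\|$ over $e\in\mathcal E'$. By (5) and Lemma 7(i),
$$\Pi_r-\Pi_d=\Lambda(1-\pi_L)+O(n^{-7}).\tag{6}$$

*Expansion.* Define functionals on $\mathcal L_L$ by $\phi_w=\hat E$ for the empty word and $\phi_{wz}=\phi_w\Pi_dZ_z$. By (1), $\phi_w(h)=E[q_wh]+O(\delta)\|h\|$. The vector $(f(u)^{1/2}q_w(u))_u$ lies in the range of $F$, and its inner product with $Fh$ is $E[q_wh]$. For $h\in\mathcal N_{L+1}$, the vector $\sqrt NF\Pi_dh$ is within $\delta\|h\|$ of the projection of $Gh$ onto this range. Therefore
$$\sqrt N\phi_w(\Pi_dh)=\xi(q_wh)+O(\delta)\|h\|\qquad(h\in\mathcal N_{L+1}).\tag{7}$$

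Any $e\in\mathcal E'$ equals $h-\Pi_dh$ for some $h\in\mathcal N_L$ within $\delta\|e\|$ of $e$. Applying (7) twice gives
$$\sqrt N\phi_{wz}(e)=\xi(q_wZ_zh)-\xi(q_{wz}h)+O(\delta)\|e\|=\xi(y_{wz}h)+O(\delta)\|e\|.\tag{8}$$
Moreover $\hat Ee=0$, because $1\in\mathcal E_d$. Now replace the factors $\Pi_r$ in Lemma 2 by $\Pi_d$, from left to right:
$$f_r(x)-f_d(x)=\sum_{x=wv,\ |v|\ge1}\phi_w\big((\Pi_r-\Pi_d)Z_{v_1}\Pi_rZ_{v_2}\cdots\Pi_rZ_{v_{|v|}}1\big).$$
By Lemma 8, the functional $h\mapsto\xi(y_wh)$ on $\mathcal N_L$ has norm $O_P(\sqrt n)$. So (6) and (8) yield (3).

For (4), use the identity
$$\phi_{wz}(\hat\pi1^v)=\phi_w(\hat\pi1^{zv})+\phi_w\big(\Pi_d(1-\hat\pi)Z_z\hat\pi1^v\big).$$
It telescopes from $\phi_x(1)=f_d(x)$ to $\hat E[\hat\pi1^x]$. Since $E[\hat\pi1^x]=f(x)$, Lemma 6 and (7) give the claim. ■

## 4. Locating the Superfluous Dimensions

We now study the action of $P$ on fixed functions. We first need to know that $b$ does not concentrate on hyperplanes.

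**Lemma 10** *For $0\ne\ell\in\mathbb R^d$, the set $\{\ell\cdot b=0\}$ is null both for the law of the future and for the uniform measure.*

**Proof** By minimality, no such continuous function $\ell\cdot b$ vanishes identically. By compactness of the unit sphere there is a $j$ such that each of them is free of zeros on some cylinder of length $j$. Now $\ell\cdot b(wv)$ is a positive multiple of $(\tau_w\ell)\cdot b(v)$, and $\tau_w\ell\ne0$. So every cylinder contains a zero-free cylinder that is $j$ symbols longer. Under either measure, this subcylinder has conditional probability bounded below. Iterating proves the claim. ■

Up to a shift and a positive factor, the operator that defines $P$ is the compression to $\mathcal N_L$ of
$$H=\ell\cdot b_L+\beta W/\sqrt n,\qquad \sigma\ell=0,\quad\beta\ge0,\quad\|\ell\|+\beta=1.$$
Here $\ell$ is a multiple of $\bar a-\omega$, and the first term acts on $\mathcal L_L$ by multiplication. In this section we pass to a subsequence along which $\ell$ and $\beta$ converge and $k/n\to\kappa$. We keep the letters $\ell,\beta$ for the limits. We write $h_L$ for the projection of $h$ onto $\mathcal L_L$.

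**Lemma 11** *There are probability measures $\mu_v$ on a fixed compact interval, weakly continuous in the future $v$, with the following properties. For all polynomials $p$ and all $h,h'\in\mathcal L$, in probability,*
$$\langle h_L,p(H)h'_L\rangle\to E\Big[h(v)h'(v)\int p\,d\mu_v\Big],\qquad \frac1n\operatorname{tr}p(H)\to\int p\,d\bar\mu,$$
*where $\bar\mu$ is the average of $\mu_v$ over uniform $v$. For large $\zeta$, the functions $g_v(\zeta)=\int(\zeta-\lambda)^{-1}\mu_v(d\lambda)$ satisfy*
$$1/g_v=\zeta-\ell\cdot b(v)-\beta^2(\mathcal Ag)_v,\tag{9}$$
*where $(\mathcal Ag)_v=E[(a(U)\cdot b(v))(a(U)\cdot b(v'))g_{v'}]$ for independent uniform $U$ and $v'$.*

The proof is given in the appendix.

**Proposition 12** *(i) If $\kappa=0$, then $Ph\to0$ in probability for every $h\in\mathcal L$.*

*(ii) If $\kappa>0$, there are $z\in\Sigma$ and $h\in\mathcal S$ such that $\|PZ_zh\|$ stays above a positive constant.*

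*(iii) If $d=1$, then $\|Ph\|^2\to\kappa\|h\|^2$ in probability for every $h\in\mathcal N$.*

**Proof** Let $\lambda_*$ be the maximum of the support of $\bar\mu$. By continuity, no $\mu_v$ has mass above $\lambda_*$. So (9) extends analytically to all $\zeta>\lambda_*$.

We first exclude atoms at $\lambda_*$. The right side of (9) is linear in $b(v)$, since $1=\omega\cdot b(v)$. As $\zeta\downarrow\lambda_*$, the positive function $1/g_v$ therefore decreases to some $\ell_*\cdot b(v)$. Suppose that $\ell_*=0$. If $\beta>0$, the right side of (9) tends to $-\infty$, which is impossible. If $\beta=0$, then $\ell=\lambda_*\omega$, contrary to $\sigma\ell=0$ and $\|\ell\|=1$. Thus $\ell_*\ne0$. An atom of $\mu_v$ at $\lambda_*$ forces $\ell_*\cdot b(v)=0$. By Lemma 10, $\mu_v(\{\lambda_*\})=0$ almost everywhere for both measures.

Let $\mathcal K\supset\mathcal L$ be the $L^2$ space of pairs $(v,\lambda)$, where $v$ has the law of the future and $\lambda$ has conditional law $\mu_v$. Let $H_\infty$ be multiplication by $\lambda$, compressed to $\mathcal K\ominus\mathcal S$. Then $H_\infty\le\lambda_*$. Moreover, $\lambda_*$ is not an eigenvalue, because an eigenvector would be supported on the null set $\{\lambda=\lambda_*\}$.

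For $h\in\mathcal L$, let $\varrho_h$ be the spectral measure of $(1-\pi)h$ for $H_\infty$. Consider also the spectral measure of the projection of $h$ onto $\mathcal N_L$ for the compression of $H$. Its moments are polynomials in the entries of $E[b_Lb_L^\top]^{-1}$ and in inner products of the kind in Lemma 11, formed from $h$ and the entries of $b$. Hence it converges weakly in probability to $\varrho_h$.

(i) Fix $\eta>0$. A positive fraction of the eigenvalues of $H$ exceed $\lambda_*-\eta$. By interlacing, so do the $k$ leading eigenvalues of its compression. Thus $\|Ph\|^2\le\varrho_h([\lambda_*-\eta,\infty))+o_P(1)$. The first term tends to zero with $\eta$.

(ii) Choose $\eta>0$ with $\bar\mu([\lambda_*-\eta,\infty))<\kappa$. Then $P$ retains all eigenvalues above $\lambda_*-\eta$. Since $m\ge2$, we may choose $z$ such that $\{v_1\ne z,\ \lambda>\lambda_*-\eta'\}$ has positive measure for every $\eta'>0$. Put $\mathbf h=Z_zb$. It suffices to show that $\varrho_{\mathbf h_i}$ has mass above $\lambda_*-\eta$ for some $i$.

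For $\zeta>\lambda_*$ we have, componentwise,
$$(\zeta-H_\infty)^{-1}(1-\pi)\mathbf h=\frac{\mathbf h-A(\zeta)b}{\zeta-\lambda},\qquad A(\zeta)=E\Big[\frac{\mathbf hb^\top}{\zeta-\lambda}\Big]E\Big[\frac{bb^\top}{\zeta-\lambda}\Big]^{-1}.\tag{10}$$
On the cylinder $\{v_1=z\}$, the vector $\mathbf h$ is a positive scalar function times $\tau_z^{-\top}b$, and elsewhere it vanishes. So $A(\zeta)$ is invertible by Lemma 10.

Suppose that no $\varrho_{\mathbf h_i}$ has mass above $\lambda_*-\eta$. Then the left side of (10), and with it $A$, extends analytically to $\zeta>\lambda_*-\eta$. On $\Delta=[\lambda_*-\eta/2,\lambda_*]$ the left side has bounded norm and $A$ is Lipschitz. Consequently
$$\int_\Delta E\Big[1\{\lambda\in\Delta\}\frac{\|\mathbf h-A(\lambda)b\|^2}{(\zeta-\lambda)^2}\Big]d\zeta<\infty.$$
Since $\int_\Delta(\zeta-\lambda)^{-2}d\zeta=\infty$ for $\lambda\in\Delta$, we get $\mathbf h=A(\lambda)b$ almost everywhere on $\{\lambda\in\Delta\}$. Where $v_1\ne z$, this says $A(\lambda)b=0$. By the choice of $z$ and the absence of an atom, the zeros of $\det A$ accumulate at $\lambda_*$. Hence $\det A$ vanishes identically, a contradiction.

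(iii) Here $\ell=0$, $\beta=1$, and (9) shows that every $\mu_v$ is the semicircle law. For $h\perp1$, all functions $h(v)p(\lambda)$ are orthogonal to $1$, so $\varrho_h=\|h\|^2\bar\mu$. As $\bar\mu$ has no atoms, the claim follows. ■

## 5. Proof of the Threshold

**Proof** [of Theorem 3] (i) The argument of $\xi$ in (4) is local and converges uniformly. Its covariances with its shifts decay geometrically, uniformly in $N$, so its variance converges. This proves the claim for $r=d$. In (3), the $\psi_v$ are bounded and independent of $\mathcal Y$. By Lemma 8,
$$E[\xi(y_w\psi_v)^2]=E[V_{y_w}(\psi_v)]=O(E\|\psi_v\|^2),\tag{11}$$
which proves the claim for every $r$.

(ii) It suffices to argue along subsequences as in Section 4. The projection of $\nu_v$ onto $\mathcal N_L$ converges to $\nu_v^\infty$, so $\Lambda\nu_v=P\nu_v^\infty+o_P(1)$. Also, $\Pi Z_z\pi_L1^v=\pi_L1^{zv}+\Lambda\nu_{zv}$. Induction on $|v|$ therefore gives
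$$\psi_v=P\nu_v^\infty+o_P(1),\tag{12}$$
provided that $P\nu_{v'}^\infty\to0$ in probability for all shorter nonempty words $v'$.

If $\kappa=0$, then Proposition 12(i) and (12) give $\psi_v\to0$ for all $v$. The claim follows from (3) and (11).

Now let $\kappa>0$. The functions $\pi1^v$ span $\mathcal S$, and $P$ vanishes on $\mathcal S$. By Proposition 12(ii), there is thus a shortest word $v$ for which $P\nu_v^\infty$ does not tend to zero in probability. There is also a shortest word $w$ with $y_w^\infty\ne0$. Otherwise, by induction, every $q_w^\infty$ would be the indicator that the past ends in $w$, although these functions span at most $d$ dimensions.

Take $x=wv$. In every other term of (3), either the factor $y$ tends to zero uniformly or the factor $\psi$ tends to zero in probability. By Lemma 8 and dominated convergence, these terms are negligible. The remaining term $\xi(y_w\psi_v)$ is conditionally Gaussian with bounded variance $V_{y_w}(\psi_v)$. It suffices to show that the mean of this variance does not tend to zero.

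Pass to a subsequence along which $E\|P\nu_v^\infty\|^2$ has a positive limit and $E\psi_v$ converges weakly to some $\psi\in\mathcal N$. By (12), $\langle\psi,\nu_v^\infty\rangle>0$, so $\psi\ne0$. The nonnegative quadratic forms $V_{y_w}$ converge to $V_{y_w^\infty}$ uniformly on bounded sets. Convexity, weak lower semicontinuity and Lemma 8 now give
$$\liminf E[V_{y_w}(\psi_v)]\ge V_{y_w^\infty}(\psi)>0.\qquad■$$

**Proof** [of Proposition 4] Let $x=zz'$, $p=f(z)$ and $p'=f(z')$. Then $y_z=1\{X_{-1}=z\}-p$ and $\nu_{z'}=1\{X_0=z'\}-p'$, and (3) has the single term $\xi(y_z\Lambda\nu_{z'})$. By independence of the symbols, $V_{y_z}(h)=p(1-p)\|h\|^2$. By Proposition 12(iii), the conditional variance of this term tends to $\kappa p(1-p)p'(1-p')$.

The first-order error of $f_1(x)=\hat f(z)\hat f(z')$ is $\xi(p'y_z+p\nu_{z'})$. It is uncorrelated with $\mathcal Y$, so it and $\Lambda$ are jointly independent of $\mathcal Y$. The two variances therefore add. Finally, the first-order error of $\hat f(x)$ is $\xi(p'y_z+p\nu_{z'})+\xi(y_z\nu_{z'})$, so $V_{\rm emp}=V_1+p(1-p)p'(1-p')$. ■

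## 6. Conclusion

We have determined how many superfluous dimensions the weighted spectral method can afford when the indicative words are long. The parametric rate holds at every target dimension from the rank upward. The first-order error is unchanged exactly when the target dimension is a vanishing fraction of the number of characteristic words. In this regime a very loose upper bound on the rank is as good as the rank itself.

The result concerns words of fixed length, and we have not optimized $c_0$. We used $K\ge c_0L$ to make the selected singular vectors nearly independent of the noise terms that they multiply. Our proof does not cover square blocks or the unweighted method, so it explains the reported resistance to overfitting only in the regime treated here.

## Appendix

**Proof** [of Lemma 6] We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Consider a sum of independent centered vectors in $\mathbb R^j$ whose third absolute moments add up to $\gamma$. It can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3t$ with probability $O(B(1+|\log B|/j))$, where $B=\gamma jt^{-3}$.

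Apply this to the centered indicator vector of a window of $K+L+1$ symbols, which has dimension $e^{O(K)}$. Cut its sum over time into blocks of length about $N^{1/3}$, separated by gaps of length about $N^{1/6}$. After division by $\sqrt N$, the gaps and the ends contribute a second moment of at most $e^{O(K)}N^{-1/6}$. The chain mixes geometrically, so the blocks can be coupled to agree with independent copies with probability $1-o(1)$.

For these copies $\gamma\le e^{O(K)}N^{-1/6}$, and the covariance is within $e^{O(K)}N^{-1/6}$ of the stated one. This last discrepancy is removed using $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ for positive semidefinite matrices. ■

**Proof** [of Lemma 7] (i) Functions in $\mathcal N_{L+1}$ have conditional mean zero given the past. So only shifts $|s|\le L$ contribute to the covariances of $G$. For $\varphi=\sum_u1_uh_u/f(u)^{1/2}$ with $h_u\in\mathcal N_{L+1}$, this gives
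$$\operatorname{Var}\xi(\varphi)\le(2L+1)E\varphi^2=O(L)\sum_u\|h_u\|^2,$$
which is the first claim.

The covariance of $(Gh)_u$ and $(Gh')_{u'}$ is $\sum_{|s|\le L}\gamma_s$, where
$$\gamma_s=\frac{E[1_uh\cdot(1_{u'}h')\circ\theta^s]}{(f(u)f(u'))^{1/2}}=O(\|h\|\|h'\|).$$
This vanishes unless $u$ and $u'$ overlap consistently at offset $s$. For $u=u'$ and $s\ne0$, at most $m^{|s|}$ words do so. Hence $E[G^*G]=n'\Gamma+O(n)$. Each entry of $G^*G$ in an orthonormal basis has variance $O(L^2n')$, and (i) follows.

(ii) We first bound the form (2). Consider the $L^2$ space of triples $(U,V,V')$, where $V$ and $V'$ are conditionally independent futures with density $a(U)\cdot b$. Regard the integral kernel $B(V,V')$ as an element of this space. Its norm is comparable to $\|B\|_F$. Define
$$(\mathcal T\Phi)(U'z,V,V')=\Pr(z\mid U')\,\Phi(U',zV,zV').$$
Then $\|\mathcal T\Phi\|^2=m^{-1}E[\Phi^2\,1\{V_1=V_1'\}]$, so $\|\mathcal T\|\le m^{-1/2}$. For $0\le s\le L$ we have $E_U\operatorname{tr}(BR_sBR_s^*)=\langle\mathcal T^sB,B\rangle$. Putting $\Phi=(1-\mathcal T)^{-1}B$, we find
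$$\|B\|^2+2\sum_{s\ge1}\langle\mathcal T^sB,B\rangle=\|\Phi\|^2-\|\mathcal T\Phi\|^2.$$
This is comparable to $\|B\|^2$, and the terms with $s>L$ contribute $o(\|B\|^2)$. So (2) defines a Gaussian $W$ with the stated bounds.

Next let $B=\sum_i\beta_i\,h_i\otimes h_i$ with orthonormal $h_i\in\mathcal N_L$ and $\|B\|_F=1$. By Wick's formula,
$$\operatorname{Var}\operatorname{tr}(BG^*G)=2\sum_{i,j}\beta_i\beta_j\sum_{u,u'}\operatorname{Cov}((Gh_i)_u,(Gh_j)_{u'})^2.$$
If $u,u'$ overlap consistently at two different offsets, then $u$ has a period of at most $2L$ apart from $O(L)$ symbols at its ends. There are only $n^{O(1)}$ such pairs. Up to an error $n^{O(1)}$, we may therefore replace $(\sum_s\gamma_s)^2$ by $\sum_s\gamma_s^2$.

For $s\ge0$ write $u=xu''$ and $u'=u''w$ with $|x|=|w|=s$. Then
$$\gamma_s^2=\frac{f(xu''w)}{f(u''w)}\cdot\Pr(w\mid xu'')\,E[h_i(wV)h_j(V)\mid xu''w]^2.$$
The first factor sums to one over $x$. By locality, the remaining product is within $n^{O(1)}\rho^K$ of $\langle h_i,R_s(U)h_j\rangle^2$ for every $U$ ending in $u''w$. Negative $s$ are symmetric. Hence $\operatorname{Var}\operatorname{tr}(BG^*G)/n'$ equals (2) up to $n^{O(1)}(\rho^K+1/n')$.

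We now use a result of Nourdin et al. (2010, Section 3). Let $\eta$ be a standard Gaussian vector, $A_i$ symmetric matrices, and $\Xi$ positive definite. The Wasserstein distance between $(\eta^\top A_i\eta-\operatorname{tr}A_i)_i$ and $N(0,\Xi)$ is at most
$$\|\Xi^{-1}\|\,\|\Xi\|^{1/2}\Big(\sum_{i,j}E(\Xi_{ij}-2\eta^\top A_iA_j\eta)^2\Big)^{1/2}.$$
Apply this to the coordinates of $(G^*G-E[G^*G])/\sqrt{n'}$ on $\mathcal N_L$, with $\Xi$ given by (2). By (i), $\|A_i\|=O(L/\sqrt{n'})$ and $\|A_i\|_F=O(L)$. The variable $2\eta^\top A_iA_j\eta$ has mean equal to the covariance just computed, and variance at most $8\|A_i\|^2\|A_j\|_F^2$. So the distance is at most $n^{O(1)}(\rho^K+n'^{-1/2})$, and Markov's inequality gives the coupling.

(iii) We follow an argument of Nguyen et al. (2017). Write $\sqrt{n'}\,\Gamma+W$ in an orthonormal basis of $\mathcal N_L$, and suppose that two eigenvalues are within $n^{-3}$. A unit eigenvector of one of them has a coordinate of size at least $n^{-1/2}$. Delete that row and column, and let $c$ be the deleted column without its diagonal entry. The minor has an eigenvalue between the two, with unit eigenvector $e$. The eigenvalue equation gives $|e\cdot c|\le n^{-5/2}$.

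Given the minor, $e\cdot c$ is Gaussian with variance bounded below, by (ii). A union bound over at most $n^2$ choices of coordinate and eigenvector bounds the probability by $O(n^{-1/2})$. ■

**Proof** [of Lemma 11] The covariance of $W$ is dominated by a constant multiple of that of the Gaussian orthogonal ensemble. Hence $\limsup(E\|H\|^p)^{1/p}$ is bounded uniformly in $p$. By the Gaussian Poincaré inequality, $\operatorname{Var}\operatorname{tr}(RH^p)=O(1/n)$ for each $p$, uniformly over $R$ of bounded nuclear norm. It therefore suffices to determine $E[H^p]$.

Define continuous functions of the future by $\chi_0=1$ and
$$\chi_p=(\ell\cdot b)\chi_{p-1}+\beta^2\sum_{i+j=p-2}(\mathcal A\chi_i)\chi_j.\tag{13}$$
We show by induction that $E[H^p]$ is within $o(1)$, in operator norm, of multiplication by $(\chi_p)_L$. Gaussian integration by parts gives
$$E[H^p]=(\ell\cdot b_L)E[H^{p-1}]+\beta^2\sum_{i+j=p-2}E[\Theta(H^i)H^j]+o(1).$$
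Here, by (2), for fixed symmetric $Y$,
$$\Theta(Y)=\frac1nE[WYW]=\frac1n\sum_{|s|\le L}E_U\big[\operatorname{tr}(R_sY)R_s+R_sYR_s\big].$$

For $s\ge0$, the Cauchy–Schwarz inequality gives $|\langle h,R_sh'\rangle|=O(\|1^wh\|\|h'\|)$. So $R_{\pm s}$ has bounded norm and rank at most $nm^{-s}$. We now evaluate $\Theta(H^i)$, with errors in mean square operator norm.

- The terms $R_sYR_s$ contribute $O(L/n)$.
- Replacing $H^i$ by $E[H^i]$ in the traces costs $O(L/\sqrt n)$.
- Replacing $E[H^i]$ by multiplication by $(\chi_i)_L$ costs $o(1)\sum_sm^{-|s|}$.
- For $s\ne0$, the matrix of $R_s$ in the basis of words has at most one nonzero diagonal entry, at the word that repeats $w$ periodically. These terms therefore contribute $O(L/n)$.

Finally, $R_0$ is multiplication by $a(U)\cdot b_L$, so the term $s=0$ is multiplication by $(\mathcal A\chi_i)_L$ up to $o(1)$. This completes the induction.

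Taking diagonal entries shows that $(\chi_p(v))_p$ is a limit of moment sequences and grows at most exponentially, uniformly in $v$. It is thus the moment sequence of a probability measure $\mu_v$ on a fixed compact interval. Continuity of the $\chi_p$ gives weak continuity of $\mu_v$. The two limits follow, and (13) is the coefficient form of (9). ■

## References

O. Ajanki, L. Erdős, and T. Krüger. Quadratic vector equations on complex upper half-plane. *Memoirs of the American Mathematical Society*, 261, 2019.

S. Andersson and T. Rydén. Subspace estimation and prediction methods for hidden Markov models. *Annals of Statistics*, 37(6B):4131–4152, 2009.

P. A. Bekker. Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, 62:657–681, 1994.

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

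S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49:503–532, 2016.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

A. Hefny, C. Downey, and G. J. Gordon. Supervised learning for dynamical system learning. In *NIPS*, 2015.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78:1460–1480, 2012.

H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12:1371–1398, 2000.

A. Kulesza, N. R. Rao, and S. Singh. Low-rank spectral learning. In *AISTATS*, 2014.

A. Kulesza, N. Jiang, and S. Singh. Low-rank spectral learning with weighted loss functions. In *AISTATS*, 2015.

X. Ma and J. Rodu. Bridging the usability gap: Theoretical and methodological advances for spectral learning of hidden Markov models. arXiv:2302.07437, 2023.

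H. R. Moon and M. Weidner. Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica*, 83:1543–1579, 2015.

H. Nguyen, T. Tao, and V. Vu. Random matrices: tail bounds for gaps between eigenvalues. *Probability Theory and Related Fields*, 167:777–816, 2017.

I. Nourdin, G. Peccati, and A. Réveillac. Multivariate normal approximation using Stein's method and Malliavin calculus. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 46:45–58, 2010.

P. C. B. Phillips. Partially identified econometric models. *Econometric Theory*, 5:181–240, 1989.

D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.

S. M. Siddiqi, B. Boots, and G. J. Gordon. Reduced-rank hidden Markov models. In *AISTATS*, 2010.

L. Song, B. Boots, S. M. Siddiqi, G. J. Gordon, and A. J. Smola. Hilbert space embeddings of hidden Markov models. In *ICML*, 2010.

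M. Thon and H. Jaeger. Links between multiplicity automata, observable operator models and predictive state representations — a unified learning framework. *Journal of Machine Learning Research*, 16:103–147, 2015.

M. Zhao, H. Jaeger, and M. Thon. A bound on modeling error in observable operator models and an associated learning algorithm. *Neural Computation*, 21:2687–2712, 2009.
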